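\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{When is outcome feedback worthless for every loss?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Observations are collected under a hard budget through channels that may fail to respond. Tao showed that when the response rates are known up to a symmetry of the channels, letting the allocation depend on observed outcomes does not lower the minimax squared error for a Bernoulli mean. We ask which channel systems have this property for every outcome distribution and every loss. We give an exact criterion and show that it holds precisely when outcome-adaptive designs can be simulated by designs that adapt to response indicators alone. For interchangeable channels the answer depends on the number of distinct response rates. With two rates, a single explicit design is minimax for all decision problems, at every budget. With three or more rates in $(0,1)$, outcome feedback strictly lowers the minimax risk of some Bernoulli problem at infinitely many budgets. This holds for every such system with a unique best channel, and for almost all rates when the best rate is shared. For squared error we prove a converse to Tao's Bayes reduction: among priors with at least two interior support points, only the Beta priors make outcome feedback useless in all three-channel systems.
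\end{abstract}

\section{Introduction}
Can the people who run a data collection be kept from seeing the answers at no statistical cost? Suppose several channels measure the same population, contacts may fail, and every contact is charged to a fixed budget. A design may learn from the response indicators which channel is productive. It may also react to the outcomes themselves. \citet{tao2026} proved that the second kind of feedback has no minimax value for estimating a Bernoulli mean under squared error, provided the possible response vectors form one orbit of a cost-preserving group.

That proof uses a Beta prior, under which each further observation reduces the expected posterior variance by a factor that does not depend on earlier outcomes. Most decision problems have no such property. After some outcomes one more observation settles the decision, while after others only a long run of observations could change it. The first situation favours a reliable channel and the second a gamble. Moreover, a data set usually serves several analyses, some of them unknown when it is collected. We therefore ask for which channel systems outcome feedback is worthless \emph{whatever the outcome model and the loss}. We obtain four results.
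\begin{enumerate}
\item \emph{A simulation criterion} (Theorem~\ref{thm:crit}). In any single-orbit experiment, equality of the two minimax values for all decision problems is equivalent to a finite condition on the laws of the response count. It is also equivalent to exact simulation of outcome-adaptive designs by response-only designs.
\item \emph{Two response rates} (Theorem~\ref{thm:two}). If interchangeable channels have at most two distinct rates, with any multiplicities, then one response-only design is minimax for all decision problems.
\item \emph{Three or more response rates} (Theorem~\ref{thm:three}). With at least three distinct rates in $(0,1)$, outcome feedback has positive minimax value for some Bernoulli problem at infinitely many budgets. There are no exceptions when the best channel is unique, and the exceptions otherwise lie in a null set.
\item \emph{A characterization of Beta priors} (Theorem~\ref{thm:beta}). Under squared error, Tao's Bayes reduction holds for no other prior with two interior support points. His minimax equality can fail when the range of the mean is restricted, already with three channels and five contacts (Corollary~\ref{cor:example}).
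\end{enumerate}
In particular, for interchangeable channels with rates in $(0,1)$ and a unique best channel, outcome feedback is worthless for all budgets and all decision problems \emph{if and only if the remaining channels share a common rate}.

Section~\ref{sec:model} fixes notation and Section~\ref{sec:crit} proves the criterion. Sections~\ref{sec:two} and~\ref{sec:three} give the two halves of the classification. Section~\ref{sec:beta} returns to squared error, and Section~\ref{sec:disc} states what remains open.

\subsection{Relation to existing work}
The sampling model and the use of group averaging are taken from \citet{tao2026}. That paper stresses that its equality concerns one loss and is not a comparison of experiments in the sense of \citet{blackwell1953}. Its Proposition~7.1 gives a prior, coupling the mean with the channel labels, under which outcome feedback helps. Our simulations concern the experiment averaged over the labels. They are consistent with that example, and they suffice for every minimax problem about the outcome distribution.

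The criterion leads to a bandit question: can one policy maximize all tail probabilities of the number of successes? For the expected number, the myopic rule is optimal in the two-armed problem of \citet{feldman1962} and in the many-armed models of \citet{rodman1978}. It is also optimal for independent two-type arms under geometric discounting \citep{banks1992}. \citet{nouiehed2018} conjectured that it maximizes all tails when exactly one arm differs from the others, and \citet{chen2022} proved this for two arms. We need an arbitrary number of arms at each rate. Section~\ref{sec:two} proves that version, which contains the conjectured statement. It combines the block interchange of \citet{gittins1974} with the classical splitting of a path at its minimum.

Examples in which the myopic rule is suboptimal go back at least to \citet{kelley1974}. Section~\ref{sec:three} must exclude every policy, starting from the uniform prior and with no freedom to tune the rates. The last step in Section~\ref{sec:beta} is the familiar identification of Beta priors by linear prediction; see \citet{diaconis1979}.

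\section{Sampling model and decision problems}\label{sec:model}
There are $H$ channels with known positive costs. A contact to channel $h$ responds with probability $\rho_h$, independently of the past, and is charged in either case. The budget holds on every path, and $T$ is the largest feasible number of contacts. The unknown vector $\rho$ lies in a known set $\Gamma$, which is one orbit of a group of cost-preserving channel permutations. We call the channels \emph{interchangeable} if all costs are one, the budget is $T$, and $\Gamma$ consists of all rearrangements of one vector.

A \emph{decision problem} consists of a family of outcome laws $(P_\theta)$, an action space and a bounded measurable loss $\ell(\theta,d)$. The $j$th response reveals $Y_j$, where $Y=(Y_1,\dots,Y_T)$ is an iid sample from $P_\theta$, independent of the response mechanism. The final number of responses is $N$. A \emph{full} policy may use all past data to choose contacts and to stop. A \emph{response-only} policy may use only labels and response indicators. Both may randomize, and the terminal action may use everything observed. Let $V_F\le V_R$ be the corresponding minimax risks over $(\theta,\rho)$. We call the experiment \emph{outcome-free} if $V_F=V_R$ in every decision problem.

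Let $\nu$ be uniform on $\Gamma$. Relabelling a procedure by a uniformly random group element replaces its risk at each $(\theta,\rho)$ by its $\nu$-average at $\theta$. Both minimax values are therefore unchanged if we draw $\rho$ from $\nu$ and take the worst case over $\theta$ alone. We do so throughout.

A \emph{tree} is a deterministic response-only policy. There are finitely many, and we write $t_k(\tau)=\Pp^\tau(N\ge k)$. The \emph{opening} of a tree is the list of contacts it makes if none responds. For an opening $o$ put
\[
 t_k^o=\max\{t_k(\tau):\tau\text{ has opening }o\}.
\]
A deterministic full policy $\pi$ and a fixed outcome sequence $y$ determine a tree $\pi_y$, whose opening does not depend on $y$. A tree, or a continuation after a given history, is \emph{greatest} if it maximizes the (conditional) probability of $N\ge k$ for all $k$ simultaneously.

\section{A simulation criterion}\label{sec:crit}
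\begin{theorem}[Simulation criterion]\label{thm:crit}
The following are equivalent.
\begin{enumerate}
\item[(i)] The experiment is outcome-free.
\item[(ii)] For every opening $o$, some randomized response-only policy has $\Pp(N\ge k)\ge t_k^o$ for all $k$.
\item[(iii)] For every full policy there are a response-only policy and a randomized transformation of its data that reproduce the law of the full policy's data, simultaneously for all outcome laws.
\end{enumerate}
If a greatest tree exists, it serves in (iii) for every full policy.
\end{theorem}

Necessity rests on a decision problem in which the first outcome determines how much each sample size is worth.

\begin{lemma}\label{lem:loss}
Let $D\ge2$, and let $U_1,\dots,U_D$ be nondecreasing functions on $\{0,\dots,T\}$ that vanish at zero. Suppose trees $\tau_1,\dots,\tau_D$ with a common opening satisfy
\[
 \varepsilon:=\sum_j\E^{\tau_j}U_j(N)-\max_\tau\sum_j\E^\tau U_j(N)>0 .
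\]
Then $V_F<V_R$ for the family of all laws on $\{1,\dots,D\}$ and some loss with finitely many actions.
\end{lemma}
\begin{proof}
Let $G$ be uniform on the simplex of laws $\theta$, and write $\theta^y=\prod_i\theta_{y_i}$ for a string $y$. The monomials of degree $T$ are linearly independent in $L^2(G)$. Hence for $1\le j\le D$ and $1\le k\le T$ there is a polynomial $g_{jk}$ such that, for strings of length $T$,
\[
 \int g_{jk}(\theta)\,\theta^y\,dG=
 \begin{cases}
 U_j(k)&\text{if all entries of $y$ equal $j$},\\
 -U_j(k)&\text{if exactly $k-1$ entries equal $j$},\\
 0&\text{otherwise}.
 \end{cases}
\]
For a string of length $n\le T$, the integral is the sum of these values over its completions. It equals $U_j(k)$ if $y=(j,\dots,j)$ and $n\ge k$, and is nonpositive in all other cases.

Offer the actions $(j,k)$ with gains $g_{jk}$, and one action with gain zero. The largest integral over actions is $U_j(n)$ on the constant string $(j,\dots,j)$ of length $n$, and zero on nonconstant strings. The best Bayes gain of a deterministic policy $\pi$ is therefore
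\[
 \sum_j\E^{\pi_{(j,\dots,j)}}U_j(N).
\]
Consider the full policy that follows the common opening until a response occurs and then follows $\tau_{Y_1}$. With its best terminal action, its Bayes gain exceeds that of every response-only procedure by at least $\varepsilon$. Let $\gamma(\theta)$ be its expected gain at $\theta$, and set $\ell(\theta,d)=C+\gamma(\theta)-g_d(\theta)$, with $C$ chosen to make $\ell\ge0$. This procedure has constant risk $C$. Every response-only procedure has Bayes risk at least $C+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Assume (ii). Draw the full policy's seed first, so that it becomes a deterministic policy $\pi$ with some opening $o$. Run the policy supplied by (ii). Its count $N'$ is independent of $Y$. Put $t'_k=\Pp(N'\ge k)$, and draw $U$ uniformly from $(t'_{N'+1},t'_{N'}]$. Then $U$ is uniform on $(0,1]$ and independent of $Y$. Define
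\[
 \widetilde N=\max\{k\ge0:U\le t_k(\pi_Y)\}.
\]
Given $Y$, this has the law of the count under $\pi_Y$. Since $t_k(\pi_Y)\le t_k^o\le t'_k$, we have $\widetilde N\le N'$. Since $t_k(\pi_Y)$ depends only on $Y_1,\dots,Y_{k-1}$, we can compute $\widetilde N$ from the observed outcomes.

The probability under $\pi_Y$ of a complete list of contacts and indicators with $n$ responses depends only on $Y_1,\dots,Y_n$. We can therefore draw such a list from its conditional law given the count $\widetilde N$. Together with the seed and $Y_1,\dots,Y_{\widetilde N}$, it has the law of the full policy's data. This proves (iii) and the last assertion of the theorem.

Under (iii), every risk function of a full procedure is also that of a response-only procedure, which gives (i).

Finally, suppose (ii) fails for $o$, so that $T\ge2$. The vectors lying coordinatewise below the tail vector of some randomized response-only policy form a closed, convex, downward closed set. Separation gives $\lambda_k\ge0$ with $\sum_k\lambda_kt_k^o>\max_\tau\sum_k\lambda_kt_k(\tau)$. Lemma~\ref{lem:loss}, with $D=T$ and $U_k(n)=\lambda_k\mathbf 1\{n\ge k\}$, shows that (i) fails.
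\end{proof}

For the counterexamples below, binary outcomes are enough.

\begin{corollary}\label{cor:binary}
Let the channels be interchangeable, with positive rates. Suppose there is no greatest continuation after a first contact that responds. Then $V_F<V_R$ for Bernoulli outcomes and some loss with finitely many actions.
\end{corollary}
\begin{proof}
Choose a minimal set $\mathcal K$ of thresholds with no common optimal continuation, and $k_0\in\mathcal K$. Put
\[
 U_1(n)=\mathbf 1\{n\ge k_0\},\qquad U_2(n)=\sum_{k\in\mathcal K\setminus\{k_0\}}\mathbf 1\{n\ge k\}.
\]
By minimality, a continuation optimal for $U_2$ is optimal for each of its summands. So none is optimal for both $U_1$ and $U_2$. Take a tree maximizing $\E(U_1+U_2)(N)$; we may assume it begins with channel 1. Form $\tau_j$ by replacing its continuation after an immediate response with one optimal for $U_j$. The opening is unchanged, neither expected utility decreases, and at least one increases. Apply Lemma~\ref{lem:loss} with $D=2$.
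\end{proof}

\section{A universal design for two response rates}\label{sec:two}
Suppose the rates take two values $0<b<a<1$. Put
\[
 \xi(1)=\log\frac ab,\qquad \xi(0)=\log\frac{1-a}{1-b}.
\]
Give each channel a score $x_h$, initially zero, and add $\xi(1)$ to it at each response and $\xi(0)$ at each failure. The \emph{leader rule} spends the whole budget and always contacts a channel of highest score.

\begin{theorem}[Two rates]\label{thm:two}
Interchangeable channels with at most two distinct rates admit a greatest tree at every budget. For $0<b<a<1$, the leader rule is greatest however ties are broken. Hence the experiment is outcome-free, and in every decision problem $V_F$ is obtained by randomly relabelling this one tree and optimizing only the terminal action.
\end{theorem}
\begin{proof}
Let $0<b<a<1$. At scores $x$, the posterior probability that $A$ is the set of channels with rate $a$ is proportional to $\exp(\sum_{h\in A}x_h)$, among sets of the prescribed size. We allow any initial $x\in\mathbb R^H$. Obtaining at least $k$ responses in $k+n-1$ contacts is the same as obtaining $k$ responses before $n$ failures. Call this winning the game $(k,n)$. We show by induction on $k+n$ that the leader rule $\mathsf L$ is optimal in every game. Games with $k=0$ or $n=0$ are already decided.

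Assume first that no difference of two scores lies in $\mathbb Z\xi(0)+\mathbb Z\xi(1)$, so that ties never occur. Let $i$ be the leader, let $j\ne i$, and put $\delta=x_i-x_j>0$. The \emph{height} of a binary word is the sum of $\xi$ over its letters. Define two blocks of contacts:
\begin{itemize}
\item[$\mathsf E$:] contact $i$ once, and continue while the height of its new indicators exceeds $0$;
\item[$\mathsf F$:] contact $j$ once, and continue while the height of its new indicators exceeds $\delta$.
\end{itemize}
By induction, it is optimal to follow $\mathsf L$ after any first contact. If that contact is to $j$, the resulting policy is exactly $\mathsf{FEL}$. The policy $\mathsf{EFL}$ begins with $i$, so it is no better than $\mathsf L$. It thus suffices to prove that
\[
 \Delta_{k,n}=\Pp(\mathsf{EFL}\text{ wins})-\Pp(\mathsf{FEL}\text{ wins})\ge0 .
\]

Let $\mathcal E$ and $\mathcal F$ be the sets of words all of whose nonempty prefixes have height above $0$ and above $\delta$, respectively. Both contain the empty word. For $s,t\in(0,1)$, give a word with $u$ ones and $v$ zeros the weight $(rs)^u((1-r)t)^v$. Let $E_r$ and $F_r$ be the total weights of the two sets.

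Make $k$ and $n$ independent and geometric, so that each response wins at once with probability $1-s$, and each failure loses at once with probability $1-t$. Condition on $\rho$, with $\rho_i=r$ and $\rho_j=r'$. Once started, block $\mathsf E$ ends the game with a win or a loss with probabilities
\[
 w_E=r(1-s)E_r,\qquad l_E=(1-r)(1-t)E_r .
\]
The same formulas with $r'$ and $F_{r'}$ give $w_F$ and $l_F$. Paths on which the game survives both blocks contribute equally in the two orders. The difference in winning probabilities is therefore
\begin{align*}
 w_E+(1-w_E-l_E)w_F-w_F-(1-w_F-l_F)w_E
 &=w_El_F-l_Ew_F\\
 &=(1-s)(1-t)(r-r')E_rF_{r'} .
\end{align*}
Put $\omega=\Pp(\rho_i=b,\rho_j=a)$, so that $\Pp(\rho_i=a,\rho_j=b)=e^\delta\omega$. Averaging over $\rho$ gives
\begin{equation}\label{eq:gf}
 \sum_{k,n\ge1}\Delta_{k,n}s^{k-1}t^{n-1}=\omega(a-b)\bigl(e^\delta E_aF_b-E_bF_a\bigr).
\end{equation}

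Let $\mathcal Q$ be the set of words whose height lies in $(0,\delta]$ and is minimal among the heights of their nonempty prefixes. Let $Q_r$ be its total weight. Cutting a word after its longest nonempty prefix of minimal height is a bijection from $\mathcal E\setminus\mathcal F$ onto $\mathcal Q\times\mathcal E$. Hence $F_r=(1-Q_r)E_r$, and
\[
 e^\delta E_aF_b-E_bF_a=(e^\delta-1)E_aF_b+E_aE_b(Q_a-Q_b).
\]
The ratio of a word's weights at $a$ and at $b$ is the exponential of its height. So $Q_a-Q_b$ has nonnegative coefficients as a power series in $s,t$. The same is then true of \eqref{eq:gf}, which completes the induction.

The optimal winning probability with a prescribed first contact is continuous in $x$. Any score vector with $x_i$ maximal is a limit of vectors of the kind just treated in which $i$ leads. Thus every leader is an optimal contact, also at ties. If $a=1$ or $b=0$, approximate by interior rates and pass to a subsequence on which the greatest tree is constant. The case $a=b$ is trivial. The remaining assertions follow from Theorem~\ref{thm:crit}.
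\end{proof}

\section{A strict gap for three or more response rates}\label{sec:three}
Let the channels be interchangeable, with distinct rates $1>r_1>\dots>r_L>0$ of multiplicities $H_1,\dots,H_L$, where $L\ge3$. A channel of rate $r_l$ is said to have \emph{level} $l$. For $l<l'$ put
\[
 \kappa_{ll'}=\frac{\log(r_l/r_{l'})}{\log\{(1-r_{l'})/(1-r_l)\}} .
\]
These are secant slopes of the strictly concave function $x\mapsto\log(1-e^{-x})$, so they increase strictly in each index.

\begin{theorem}[Three or more rates]\label{thm:three}
Assume one of the following.
\begin{enumerate}
\item[(a)] $H_1=1$.
\item[(b)] $\kappa_{12}$ is irrational, and $r_L$ lies outside a certain finite set determined by the other rates and the multiplicities.
\end{enumerate}
Then for infinitely many budgets $T$ there is a Bernoulli decision problem with finitely many actions in which $V_F<V_R$. For any fixed multiplicities, (b) holds for Lebesgue-almost all rates.
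\end{theorem}

\paragraph{Idea of the proof}
A greatest continuation must maximize the chance of no further failure. Far from the end of the budget, this forces it to contact a channel that is nearly the most likely to be best. We can then prescribe responses that steer it to a posterior at which several channels are equally likely to be best. There, avoiding all failures requires a channel that is at worst second best. Allowing one failure favours a riskier channel, whose failure says more about where to go next.

\subsection{Constraints on a greatest continuation}
For a law $\mu$ on $\Gamma$ write $\beta_h=\Pp_\mu(\rho_h=r_1)$, and put $\eta=r_2/r_1<1$. Define
\begin{align*}
 J_h(m,\mu)&=\E_\mu\rho_h^m+\sum_{t=0}^{m-1}\max_g\E_\mu\bigl[\rho_h^t(1-\rho_h)\rho_g^{m-1-t}\bigr],\\
 W_h(\mu)&=\sum_{t\ge0}\max_g\Bigl\{\E_\mu\bigl[(\rho_h/r_1)^t(1-\rho_h);\,\rho_g=r_1\bigr]-(1-r_1)\beta_h\Bigr\}.
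\end{align*}
The expression in braces is zero for $g=h$ and nonpositive if $\beta_g=0$. If $\beta_g=\beta_h$, it equals
\begin{equation}\label{eq:phi}
 \E_\mu[\phi_t(\rho_h);\,\rho_g=r_1],\qquad\text{where }\phi_t(r)=(r/r_1)^t(1-r)-(1-r_1).
\end{equation}

\begin{lemma}\label{lem:forced}
Consider any node of a greatest continuation, with posterior $\mu$ and $m\ge1$ contacts left. The channel $h$ contacted there maximizes both $\E_\mu\rho_h^m$ and $J_h(m,\mu)$, and satisfies $\beta_h\ge\max_g\beta_g-\eta^m$. If it responds and budget remains, it is contacted again.
\end{lemma}
\begin{proof}
Every node has positive probability, so the continuation from it is again greatest. Suppose it makes $n_g$ contacts to channel $g$ as long as all respond. It cannot stop early on this path, so $\sum_gn_g=m$. The probability of $m$ responses is
\begin{equation}\label{eq:amgm}
 \E_\mu\prod_g\rho_g^{n_g}\le\sum_g\frac{n_g}m\,\E_\mu\rho_g^m\le\max_g\E_\mu\rho_g^m .
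\end{equation}
The bound is attainable. The first inequality is strict if two channels are used, because $\mu$ has full support on $\Gamma$. So the continuation stays on one maximizing channel $h$ until it fails.

By \eqref{eq:amgm} applied after that failure, $J_h$ is the largest probability of at least $m-1$ responses among continuations that stay on $h$ until it fails. Hence $h$ also maximizes $J_h$. Finally, $\beta_gr_1^m\le\E_\mu\rho_g^m\le\E_\mu\rho_h^m\le\beta_hr_1^m+r_2^m$ for every $g$.
\end{proof}

\begin{lemma}\label{lem:limit}
If $\mu_m\to\mu$ and $\beta_h(\mu_m)-\beta_{h'}(\mu_m)=O(\eta^m)$, then
\[
 r_1^{1-m}\{J_h(m,\mu_m)-J_{h'}(m,\mu_m)\}\longrightarrow W_h(\mu)-W_{h'}(\mu).
\]
\end{lemma}
\begin{proof}
Write
\[
 J_h=\E\bigl[\rho_h^m+m\rho_h^{m-1}(1-\rho_h)\bigr]
 +\sum_{t=0}^{m-1}\max_g\E\bigl[\rho_h^t(1-\rho_h)(\rho_g^{m-1-t}-\rho_h^{m-1-t})\bigr].
\]
The first expectations for $h$ and $h'$ differ by $O(mr_2^m)$. After division by $r_1^{m-1}$, the $t$th summand lies in $[0,\eta^t]$, since $g=h$ gives zero and the integrand is nonpositive when $\rho_h=r_1$. It converges to the $t$th summand of $W_h(\mu)$. Apply dominated convergence.
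\end{proof}

The \emph{record} $q_h=(u,v)$ of channel $h$ lists its numbers of responses and failures. For $l<l'$, the log likelihood ratio of level $l$ to level $l'$ is the linear function
\[
 \sigma_{ll'}(u,v)=(\kappa_{ll'}u-v)\log\frac{1-r_{l'}}{1-r_l}.
\]
Removing a failure increases every $\sigma_{ll'}$. It increases $\sigma_{1l'}$ by at least $\log f$, where $f=(1-r_2)/(1-r_1)>1$. Transposing two channels shows that every posterior satisfies
\begin{equation}\label{eq:swap}
 \Pp(\rho_h=r_l,\ \rho_g=r_{l'})=e^{\sigma_{ll'}(q_h-q_g)}\,\Pp(\rho_h=r_{l'},\ \rho_g=r_l).
\end{equation}

By Corollary~\ref{cor:binary}, it suffices to find infinitely many budgets at which no greatest continuation follows an initial response from channel 1. In each case we suppose that $\tau$ is such a continuation and reach a contradiction.

\subsection{A unique best channel}
\begin{proof}[Proof of Theorem~\ref{thm:three} under (a)]
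\emph{Step 1: the prescribed records.} Choose sequences $x,y,z$ of pairs $(u,v)$ of positive integers, indexed by $n$ and tending to infinity, as follows. The points $x$ have a fixed rational slope $v/u>\kappa_{13}$, which is less than $\kappa_{14}$ if $L\ge4$. The other two satisfy
\[
 \sigma_{13}(y)\to0,\qquad \sigma_{12}(z)\to0,\qquad |z|/(|x|+|y|)\to\infty .
\]
Dirichlet's approximation theorem provides them whether or not the slopes $\kappa_{12},\kappa_{13}$ are rational. The ordering of the $\kappa_{ll'}$ has three consequences:
\begin{itemize}
\item $\sigma_{12}(x)$, $\sigma_{13}(x)$ and $\sigma_{12}(y)$ tend to $-\infty$;
\item if $l\le3<l'$, then $\sigma_{ll'}$ tends to $+\infty$ along each of $x,y,z$;
\item if $l\ge3$, then $\sigma_{2l}(z)/|z|$ has a positive limit.
\end{itemize}
Put $M=H_2+1$, $K=M+H_3$, $A_2=\{1,\dots,H_2\}$ and $A_3=\{M+1,\dots,K\}$. Assign target records
\[
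 (u_h,v_h)=x+y+z\quad(h\in A_2),\qquad (u_M,v_M)=x+y,\qquad (u_h,v_h)=x\quad(h\in A_3).
\]
Let $T=m+\sum_{h\le K}(u_h+v_h)$, where $m$ will be fixed and large. We follow one path of $\tau$, numbering the channels in order of first contact. On this path, channel $h\le K$ responds to its first $u_h$ contacts and fails at the next $v_h$. Call a channel \emph{fresh} if it has not been contacted, and \emph{finished} if its record equals its target.

We claim that $\tau$ finishes all $K$ channels before it contacts a finished channel or a $(K+1)$th channel. After a response it repeats the same channel, which is not yet finished. So only nodes that follow a failure need checking. At such a node the contacted channels are $1,\dots,j$ for some $j\le K$, with records $(u_h,v_h-i_h)$ and $i_h\ge0$. All $o(1)$ terms below are uniform over these configurations as $n\to\infty$.

\emph{Step 2: negligible events.} By \eqref{eq:swap}, each of the following has posterior probability $o(1)$.
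\begin{enumerate}
\item[(N1)] A contacted $h\in A_2$ has level $l\ge3$. In that case some $g\notin A_2$ has level 2, and $\sigma_{2l}(q_h-q_g)\ge\sigma_{2l}(z)-O(|x|+|y|)\to\infty$.
\item[(N2)] A contacted channel $h$ has level $l'\ge4$. Since $K$ channels have level at most 3, some fresh channel then has level $l\le3$, and $\sigma_{ll'}(q_h)\to\infty$.
\item[(N3)] A finished $h\in A_2$ has level 1, while a channel $g$ that is fresh or in $A_3$ has level 2. Here $\sigma_{12}(q_h-q_g)\le\sigma_{12}(y+z)\to-\infty$.
\item[(N4)] Channel $M$ is finished and has level 1, while a fresh channel has level 3. Here $\sigma_{13}(q_M)=\sigma_{13}(x+y)\to-\infty$.
\end{enumerate}

\emph{Step 3: the targets are reached.} If $j=K$, then (N2) gives $\beta_h=o(1)$ for every fresh $h$. If a member of $A_2$ has level 1, some channel outside $A_2$ has level 2. So while $M$ is fresh, (N3) gives $\beta_h=o(1)$ for every finished $h$.

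Now suppose $M$ has been contacted, and let $h\in A_l$ be contacted, where $l\in\{2,3\}$. Outside the negligible events, two implications hold.
\begin{itemize}
\item If $M$ has level 1, then $h$ has level $l$. Indeed $A_2$ takes up all of level 2 by (N1), and (N2) leaves only level 3 for the other contacted channels.
\item If $h$ is finished and has level 1, then $M$ has level $l$. For $l=3$ the argument is the same, and for $l=2$ it follows from (N3).
\end{itemize}
By the choice of $y$ and $z$,
\[
 \sigma_{1l}(q_h-q_M)=(i_h-i_M)\log\frac{1-r_l}{1-r_1}+o(1).
\]
Applying \eqref{eq:swap} to $h$ and $M$ now yields
\begin{equation}\label{eq:star}
 i_h=0\ \Longrightarrow\ \beta_h\le f^{-i_M}\beta_M+o(1),\qquad
 i_M=0\ \Longrightarrow\ \beta_M\le f^{-i_h}\beta_h+o(1).
\end{equation}
If $i_M=0$ and $j<K$, the first implication and (N4) give $\beta_M=o(1)$, because fewer than $H_3$ members of $A_3$ have been contacted.

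Until all $K$ channels are finished, either $j<K$ or some $i_h$ is positive. In every case, each finished channel, and each fresh channel when $j=K$, satisfies
\[
 \beta_h\le f^{-1}\max_g\beta_g+o(1).
\]
Also $\max_g\beta_g\ge1/H$, and at least $m$ contacts remain. If $\eta^m<(1-f^{-1})/H$ and $n$ is large, Lemma~\ref{lem:forced} forbids contacting these channels. This proves the claim.

\emph{Step 4: the contradiction.} Pass to a subsequence along which the posterior at the target records converges to a law $\mu$. This law does not depend on $m$ or $\tau$. By \eqref{eq:star} and (N2), it has $\beta_h=1/K$ for $h\le K$ and $\beta_h=0$ otherwise. Channels in $A_2$ have level 1 or 2. Channel $M$ has level $l$ when the best channel lies in $A_l$. Every channel outside $A_2$ has level at least 3 with positive probability. Hence $\E_\mu\rho_h^m$ is maximal exactly for $h\in A_2$.

On the other hand, \eqref{eq:phi} gives
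\[
 W_h(\mu)=\frac1K\sum_{t\ge0}\max\{0,\phi_t(r_2)\}\quad(h\in A_2),\qquad
 W_M(\mu)=\frac1K\sum_{t\ge0}\max\{0,\phi_t(r_2),\phi_t(r_3)\}.
\]
Since $\phi_0(r)=r_1-r$, we have $W_M-W_h\ge(r_2-r_3)/K>0$. By Lemma~\ref{lem:limit}, we can fix $m$ so large that also $J_M(m,\mu)>J_h(m,\mu)$ for all $h\in A_2$. These strict inequalities persist at the target node for all large $n$. No channel maximizes both quantities in Lemma~\ref{lem:forced} there, so $\tau$ cannot exist.
\end{proof}

\subsection{Arbitrary multiplicities}
\begin{proof}[Proof of Theorem~\ref{thm:three} under (b)]
For $0<w<1$, let $\mu^w$ give channel 1 the rate $r_1$ with probability $w$ and the rate $r_2$ otherwise, and arrange the remaining rates uniformly. Since $\kappa_{12}$ is irrational, there are records $(u,v)\to\infty$ along which $\sigma_{12}$ tends to any prescribed real number. Along them $\sigma_{2l}\to\infty$ for $l\ge3$. So each $\mu^w$ is a limit of posteriors obtained by contacting channel 1 alone. Put $w_*=H_1/H$. For these posteriors and their limits, channels $2,\dots,H$ are exchangeable and
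\begin{equation}\label{eq:betadiff}
 \beta_1-\beta_2=\frac{H}{H-1}(\beta_1-w_*).
\end{equation}

Suppose that $W_1(\mu^{w_*})\ne W_2(\mu^{w_*})$. The difference $d_m(w)=\E_{\mu^w}(\rho_1^m-\rho_2^m)$ is affine and strictly increasing in $w$. Its zero $w_m$ solves $wr_1^m+(1-w)r_2^m=\sum_lH_lr_l^m/H$, so $w_m=w_*+O(\eta^m)$. By Lemma~\ref{lem:limit}, $J_1\ne J_2$ at $(m,\mu^{w_m})$ for large $m$. We can therefore choose $w$ arbitrarily close to $w_m$ so that $d_m(w)$ and $J_1(m,\mu^w)-J_2(m,\mu^w)$ have strictly opposite signs.

Take any record $(u,v)$ whose posterior is close enough to $\mu^w$ to preserve these signs, and set $T=u+v+m$. Let channel 1 respond $u$ times and then fail $v$ times. The continuation $\tau$ stays on it after each response. After fewer than $v$ failures, the odds that it has level 1 are at least $f$ times the final odds, which are close to $w_*/(1-w_*)$. By \eqref{eq:betadiff}, $\beta_1-\beta_2$ then exceeds a positive constant independent of $m$. For large $m$, Lemma~\ref{lem:forced} keeps $\tau$ on channel 1 until its record is $(u,v)$. At that node the opposite signs contradict the same lemma.

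It remains to show that $W_1=W_2$ at $\mu^{w_*}$ for only finitely many $r_L$. All $\beta_g$ are equal, so \eqref{eq:phi} applies. Summands with $\eta^t\le1-r_1$ vanish, and the sums therefore stop at an index determined by $r_1$ and $r_2$. The number $W_1$ does not involve $r_L$, and its summand $t=0$ is positive. The number $W_2$ is the maximum, over finitely many sequences $(g_t)$, of
\[
 \sum_t\E_{\mu^{w_*}}[\phi_t(\rho_2);\,\rho_{g_t}=r_1].
\]
This is zero if all $g_t=2$. Otherwise it is a nonconstant polynomial in $r_L$, because $\phi_t$ has degree $t+1$ and $\Pp(\rho_2=r_L,\rho_g=r_1)$ is a positive constant for each $g\ne2$. Each such polynomial equals $W_1$ at finitely many points.

Finally, $\kappa_{12}$ is strictly monotone in $r_2$. Fubini's theorem shows that (b) fails only on a null set.
\end{proof}

\section{Squared error and the role of the Beta prior}\label{sec:beta}
The losses above were built for the purpose. We now keep Bernoulli$(p)$ outcomes and squared error, and use three interchangeable channels with rates $(1,c,0)$, where $1/\sqrt2<c<1$.

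\begin{theorem}[Converse to the Bayes reduction]\label{thm:beta}
Let $G$ be a prior on $[0,1]$ with at least two support points in $(0,1)$. The optimal full and response-only Bayes risks under $G\times\nu$ agree for all such $c$ and all budgets if and only if $G$ is a Beta distribution.
\end{theorem}
\begin{proof}
\citet[Proposition~3.1]{tao2026} proves that the two Bayes risks agree whenever $p$ has a Beta prior independent of $\rho$. We prove the converse. Let $\hat p_n$ and $X_n>0$ be the posterior mean and variance given $Y_1,\dots,Y_n$. A tree has Bayes risk $\E\bar X_N$, where $\bar X_n=\E X_n$ is nonincreasing.

We first show that some optimal tree stays on channel 1 until it fails. Suppose its only contacts so far are $t\ge1$ responses from channel 1. The arrangements $(1,c,0)$, $(1,0,c)$, $(c,1,0)$, $(c,0,1)$ then have weights $1,1,c^t,c^t$. With one contact left, channel 1 is best. With more, suppose channel 2 is contacted; channel 3 is symmetric. The weights become $(c,0,c^t,0)$ after a response and $(1-c,1,0,c^t)$ after a failure.

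In both cases $\rho_1\ge c$ and $\Pp(\rho_1=1)\ge1/2$, so $\rho_1$ is stochastically largest. Also, a failure of channel 1 reveals the arrangement. Using channel 1 until it fails, and then the channel of rate one, thus incurs at most one failure. By \eqref{eq:amgm} it also maximizes the chance of none, so it is greatest. Hence the contact to channel 2 is optimally followed by one to channel 1 whatever its result, and the two can be interchanged.

Take $T=n+3$ with $n\ge1$. With positive probability, this optimal tree sees $n$ responses and then a failure on channel 1. Now $\rho_1=c$ is known and two contacts remain. There are two undominated continuations. Their probabilities of at least one and of two further responses are
\[
 \bigl(1-(1-c)^2,\ c^2\bigr)\quad\text{for staying},\qquad (1,\ 1/2)\quad\text{for moving to the other channels}.
\]
Let $\E_n$ denote expectation given $Y_1,\dots,Y_n$, and put $\gamma_n=X_n/\{\hat p_n(1-\hat p_n)\}$. Bayes' formula gives
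\begin{equation}\label{eq:update}
 \hat p_{n+1}=(1-\gamma_n)\hat p_n+\gamma_nY_{n+1},\qquad I_n:=X_n-\E_nX_{n+1}=\gamma_nX_n>0 .
\end{equation}
A continuation with tail probabilities $(t_1,t_2)$ lowers the conditional risk by $t_1I_n+t_2\E_nI_{n+1}$. So staying is strictly better when
\begin{equation}\label{eq:threshold}
 \frac{\E_nI_{n+1}}{I_n}>\frac{(1-c)^2}{c^2-1/2},
\end{equation}
and strictly worse under the reverse strict inequality. The right side takes every positive value as $c$ varies. If the left side depends on the outcomes, choose $c$ to separate two of its values. Deciding according to the outcomes then strictly improves the optimal tree.

Equality of the Bayes risks therefore forces $\E_nI_{n+1}/I_n$ to be deterministic for all $n\ge1$. Since $\bar X_k\le1/(4k)\to0$, it follows that $X_n=\sum_{k\ge n}\E_nI_k$ is a deterministic multiple of $I_n$. So every $\gamma_n$ is deterministic, trivially so for $n=0$.

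By \eqref{eq:update} and the symmetry of $\hat p_{n+2}$ in its last two outcomes, $(1-\gamma_{n+1})\gamma_n=\gamma_{n+1}$. As $0<\gamma_0<1$, we get $\gamma_n=1/(s+n+1)$ for some $s>0$, and
\[
 \hat p_n=\frac{s\hat p_0+Y_1+\dots+Y_n}{s+n}.
\]
These are the predictive probabilities of the Beta$(s\hat p_0,s(1-\hat p_0))$ prior. They determine all moments of $G$, and hence $G$.
\end{proof}

\begin{corollary}\label{cor:example}
Take three interchangeable channels with rates $(1,3/4,0)$ and budget five. For estimating $p\in\{1/4,3/4\}$ under squared error, $V_F<V_R$.
\end{corollary}
\begin{proof}
Both policy classes are invariant under the reflection $p\mapsto1-p$. Averaging over it shows that each minimax value is the Bayes risk under the uniform two-point prior. Apply the preceding proof with $n=2$ and $c=3/4$, for which the right side of \eqref{eq:threshold} is one. The pair $(\E_2X_3,\E_2X_4)/X_2$ equals $(3/4,3/5)$ if $Y_1\ne Y_2$ and $(25/28,31/41)$ if $Y_1=Y_2$. The left side of \eqref{eq:threshold} is accordingly $3/5$ or $157/123$. Staying when the first two outcomes agree and moving when they disagree is thus strictly better than either fixed choice.
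\end{proof}

\section{Discussion}\label{sec:disc}
Outcome feedback can be worthless for two separate reasons. The channels may admit a design that is best for every attitude toward sample size, as they do with two rates. Or the decision problem may keep that attitude fixed whatever is observed, as squared error does under a Beta prior. Theorems~\ref{thm:three} and~\ref{thm:beta} show that both reasons are special, and Corollary~\ref{cor:example} shows that symmetry alone is not enough.

The classification is exact for interchangeable channels with interior rates and a unique best channel, and for all three-channel systems with interior rates. When the best rate is shared, we have not decided the null set left by Theorem~\ref{thm:three}(b). Nor have we classified systems with three or more rates that include $0$ or $1$. For these, and for smaller symmetry groups or unequal costs, Theorem~\ref{thm:crit} reduces each given budget to finitely many linear feasibility problems. Our arguments establish that the gaps are positive, but do not determine their size or the first budget at which they occur.

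\end{document}
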